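# Where Does Projection Fail? The Exact Order of Kernel Drift in Random Subspace Training on Incoherent Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent theory of intrinsic dimension asserts that an infinitely wide network, trained in a layer-wise random subspace of dimension $d\gtrsim L^3\varepsilon^{-2}\log N$, keeps its Neural Tangent Kernel (NTK) $\varepsilon$-accurate throughout training. We disprove this and determine the error that actually occurs. We consider smooth networks of fixed depth satisfying two monotonicity conditions, which we verify for tanh networks of every depth at small input and bias scale. The $N$ inputs have equal norm and pairwise correlations at most $N^{-\gamma}$, and the labels have mean square at most one. For every such dataset with $N$ large and every $d\gtrsim\log N$, the largest entry-wise kernel error along the entire gradient flow, capped at one, has order
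$$\sqrt{\frac{\log N}{d}}+\sum_j w_j\min\Big\{d\mu_j,\frac1{d\mu_j}\Big\}.$$
Here $\mu_j$ are the eigenvalues of the normalized NTK and $w_j$ is the expected initial squared error in the $j$-th eigendirection. Adding dimensions can therefore destroy the kernel regime. It always fails near $d=N$. For polynomially many random inputs in $\mathbb R^n$, it also fails near the powers $n,n^2,\dots$ below $N$. Above the Johnson–Lindenstrauss scale, failures occupy at most $O(1/\varepsilon)$ octaves of $d$, and we construct datasets attaining this count.

## 1 Introduction

Li et al. (2018) found that a large network can often be trained inside a fixed random subspace of small dimension. Anonymous (2026), referred to below as [A], proposes an explanation. The Johnson–Lindenstrauss (JL) lemma preserves the NTK at initialization once $d\gtrsim\varepsilon^{-2}\log N$, up to depth factors, and large width is supposed to keep the kernel in place afterwards. This would give a critical dimension above which the kernel regime always holds. The rank threshold $d=N$ would affect the final training error but not the accuracy of the kernel.

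How much of this picture can be true? The statement at initialization is correct. The stability argument, however, uses $\|P^{(\ell)}u\|^2\le2$ for unit $u$ ([A], Lemma A.9), whereas this quantity is close to the number of parameters in the layer divided by $d_\ell$. It diverges with the width. We show that the conclusion fails along with this step, and that the good dimensions need not form an interval.

**Our approach.** At infinite width, the network restricted to the subspace is a nonlinear Gaussian field. Moving to a fixed point $\phi$ has the same effect in law as raising the initialization variance of layer $\ell$ by $\|\phi^{(\ell)}\|^2/d_\ell$. The kernel therefore records how far training has travelled. Modes with eigenvalue far above $1/d$ are fitted by a short move, and modes far below $1/d$ barely pull on the parameters. The long moves come from the modes in between.

### 1.1 Our Contributions

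For incoherent data and the networks described in Section 3.1, we give upper and lower bounds on the kernel error over unbounded training time (Theorem 4.1). They match up to constants *for each dataset and each $d\gtrsim\log N$*. No spectral gap is assumed, and the range $d<N$, where the projected kernel is singular, is included. Up to a term that vanishes with $N$, the lower bound holds for every continuous path to a stationary point, so layer-wise learning rates cannot avoid it (Theorem 4.2).

We then determine how far the guarantee of [A] can be recovered in this setting. It holds for all time at dimensions $d\gtrsim\varepsilon^{-2}\log N$ outside $O(1/\varepsilon)$ octaves, and this number of exceptions cannot be reduced (Corollaries 4.3 and 4.4).

## 2 Related Work

**Intrinsic Dimension and Random Subspace Training.** Layer-wise projections were studied by Gressmann et al. (2020). Larsen et al. (2022) use Gaussian width to decide when a random subspace meets a sublevel set, and Cheng et al. (2026) derive spectral predictors for quadratic losses. These results concern the attainable loss. Malladi et al. (2023) apply JL to the kernel at fixed parameters. The closest work is [A], whose model and error criterion we adopt. Its lower bounds concern initialization only.

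**Lazy Training.** Following Jacot et al. (2018), Chizat et al. (2019) and Oymak & Soltanolkotabi (2019) gave sufficient conditions for training to stay near its linearization. Boix-Adserà & Littwin (2023) obtained worst-case tight conditions in terms of the time horizon. We need bounds that are uniform in time, tight on each instance, and independent of a condition number of order $N$.

**Gaussian Landscapes.** Our limit theorem adapts the usual layer-by-layer argument for Gaussian limits of wide networks (see Hanin, 2023). The limit is a correlated, multi-block relative of the random systems of equations of Montanari & Subag (2023), who study independent equations with $N$ proportional to $d$.

**Double and Multiple Descent.** Peaks at $d=N$ are well understood for linear regression with random projections (Bach, 2024). The staircase spectrum of inner-product kernels is due to Ghorbani et al. (2021), and Misiakiewicz (2022) connects it to multiple descent. These works concern models with fixed features. They suggest where the parameters should move far, while our question is when a nonlinear model keeps its kernel.

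## 3 Background and Preliminaries

We use the scalar-output network of Jacot et al. (2018), of depth $L\ge2$:
$$z^{(1)}=n_0^{-1/2}W^{(1)\top}x+\beta b^{(1)},\qquad z^{(\ell+1)}=n_\ell^{-1/2}W^{(\ell+1)\top}\sigma(z^{(\ell)})+\beta b^{(\ell+1)},\qquad f=z^{(L)}.$$
All parameters start i.i.d. $\mathcal N(0,1)$, and $\beta>0$. The activation is smooth and not affine, and each of its derivatives of order at least one is bounded.

As in [A], layer $\ell$ is restricted to $\theta_0^{(\ell)}+P^{(\ell)}\phi^{(\ell)}$. The matrix $P^{(\ell)}$ has $k=d/L$ columns and independent $\mathcal N(0,1/k)$ entries. Throughout, $d$ is a multiple of $L$. Starting from $\phi=0$, we run gradient flow on $\frac12\sum_i(f(x_i)-y_i)^2$. The projected kernel is $\Theta_{ij}=\langle\nabla_\phi f(x_i),\nabla_\phi f(x_j)\rangle$.

Inputs satisfy $|x_i|^2=qn_0$ for a fixed $q>0$, and $G_{ij}=\langle x_i,x_j\rangle/(qn_0)$. Let $\Sigma(\rho;v)$ and $K(\rho;v)$ be the limiting output covariance and the limiting unprojected NTK at input correlation $\rho$, when the parameters of layer $\ell$ are initialized with variance $v_\ell$. We write $\Sigma$ and $K$ for the corresponding $N\times N$ matrices at $v=\mathbf 1$.

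### 3.1 Problem Formulation

We let the widths tend to infinity with $N$ and $d$ fixed. Proposition A.1 identifies the limit, in which we define
$$\mathcal E(d)=\sup_{t\ge0}\max_{i,j}|\Theta_{ij}(t)-K_{ij}|.$$

**Definition 3.1 (Incoherent data).** For $\gamma\in(0,\frac12]$, a dataset is *$\gamma$-incoherent* if $|G_{ij}|\le N^{-\gamma}$ for $i\ne j$ and $|y|^2\le N$. We set $p=\lceil1/\gamma\rceil$.

For a suitable $\gamma$, this allows polynomially many random points on a high-dimensional sphere.

**Monotonicity conditions.** We use two conditions on the network, each imposed at $v=\mathbf 1$ for every layer $\ell$:

- **(M1)** $\partial_{v_\ell}\partial_\rho^j\Sigma(\rho;v)>0$ for $0\le\rho\le1$ and $1\le j\le p+1$.
- **(M2)** $\partial_{v_\ell}\big(K(1;v)-K(0;v)\big)>0$.

Both say that larger weights make the network more sensitive to its input. Appendix C.3 verifies them in the following cases:

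- $\tanh$, $\operatorname{erf}$ and $\sin$ at every depth, and the sigmoid at $L=2$, when $\beta^2/q$ is fixed and $q$ is below a constant depending on that ratio and on $\sigma,L,\gamma$;
- $\sigma=\sin+\cos$ at $L=2$, for all $\beta>0$, $q<1$ and $\gamma$.

**Definition 3.2 (Resonance).** Let $h(x)=x/(1+x)^2$. Let $(\mu_j,e_j)$ be orthonormal eigenpairs of $K/N$, and put $w_j=(\langle y,e_j\rangle^2+e_j^\top\Sigma e_j)/N$. The *resonance* at dimension $d$ is
$$\mathcal R(d)=\sum_jw_j\,h(k\mu_j).$$

The weights $w_j$ sum to the expected initial mean squared error, and $h(x)$ is within a factor four of $\min\{x,1/x\}$.

## 4 A Spectral Law for Kernel Drift

Constants $c,C>0$, including those implicit in $\lesssim$ and $\asymp$, depend only on $\sigma,\beta,q,L,\gamma$ and a failure probability $\delta\in(0,\frac12)$.

### 4.1 Main Result: The Kernel Error over All Time

**Theorem 4.1 (Main Result).** *Assume (M1) and (M2). For every $\gamma$-incoherent dataset with $N\ge C$ and every $d\ge C\log N$, with probability at least $1-\delta$,*
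$$c\Big(\mathcal R(d)+\sqrt{\tfrac{\log N}{d}}\Big)\le\min\{\mathcal E(d),1\}\le C\Big(\mathcal R(d)+\sqrt{\tfrac{\log N}{d}}\Big).$$
*The upper bound does not use (M2), and uses (M1) only when $d\le N$.*

The upper bound is proved in three stages in Appendix A. Stage I treats initialization. Stage II shows that $\phi/\sqrt k$ moves by $O(\sqrt{\mathcal R})$ and stays within $O(\mathcal R)$ of a linear flow forever. A Lipschitz estimate alone would then give kernel error $O(\sqrt{\mathcal R})$. Stage III gains the square, because the linear flow is independent of the part of the Hessian that could move the kernel appreciably at first order.

### 4.2 A Lower Bound for Every Training Path

**Theorem 4.2.** *Assume (M2), with data and dimension as in Theorem 4.1. With probability at least $1-\delta$, every continuous path from $\phi=0$ to a stationary point of the limiting loss contains a point at which*
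$$\max_{i,j}|\Theta_{ij}-K_{ij}|\ge c\,\mathcal R(d)-CN^{-2\gamma}.$$

The path may depend on the entire landscape. Appendix B proves both lower bounds.

### 4.3 The Set of Good Dimensions

In this subsection we assume (M1) and (M2), and take $N\ge C$, $d\ge C\log N$ and $\varepsilon\le c$. Call $d$ *good* if $\mathcal E(d)\le\varepsilon$ with probability at least $1-\delta$. Call it *bad* if $\mathcal E(d)>\varepsilon$ with probability at least $1-\delta$. An *octave* is an interval $[2^a,2^{a+1})$.

**Corollary 4.3 (Failures are unavoidable but few).** *For every $\gamma$-incoherent dataset, all $d\in[C\varepsilon N,\,cN/\varepsilon]$ are bad. Outside at most $C/\varepsilon$ octaves, all $d\ge C\varepsilon^{-2}\log N$ are good.*

The first statement contradicts Theorems 4.2 and A.14 of [A]. Fix a small $\varepsilon$ and take $d\asymp N$ large, so that their dimension requirement is met. That requirement does not depend on the time horizon. With probability at least $0.8$, the limiting error exceeds a constant independent of $\varepsilon$ before some fixed time $T$. By Proposition A.1, it does so with probability at least $0.7$ at all large widths.

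**Corollary 4.4 (Failures at prescribed dimensions).** *Take $\gamma=\frac12$. Fix $m\le c/\varepsilon$ and let $N$ be a power of two, large in terms of $m$ and $\varepsilon$. For any dimensions $d_1,\dots,d_m\in[m\sqrt N,N]$, there is a $\frac12$-incoherent dataset with two properties. Every $d_j$ is bad. Every $d\ge C\varepsilon^{-2}\log N$ that differs from each of $d_1,\dots,d_m,N$ by a factor at least $C/\varepsilon$ is good.*

Thus the count in Corollary 4.3 is optimal, and good and bad dimensions can alternate $\Omega(1/\varepsilon)$ times. Alternation also occurs on typical data.

**Corollary 4.5 (Random inputs).** *Fix a non-integer $\tau>1$ and take $\gamma=1/(3\tau)$. Draw $N=\lfloor n^\tau\rfloor$ inputs uniformly from the sphere of radius $\sqrt{qn}$ in $\mathbb R^n$. With probability tending to one as $n\to\infty$, every choice of labels with $|y|^2\le N$ gives a $\gamma$-incoherent dataset, and*
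$$\mathcal R(d)\asymp h(d/N)+\sum_{0\le j<\tau}h(d/n^j).$$

## 5 Conclusion

For incoherent data and networks satisfying (M1) and (M2), the kernel error is the sum of a JL term and the initial error carried by eigenvalues near $1/d$. The JL dimension suffices outside $O(1/\varepsilon)$ octaves, and those around the rank threshold are always among the exceptions. Our constants depend on depth, and we give no rate in the width. Low-dimensional inputs and nonsmooth activations remain open.

## A Theoretical Analysis: The Upper Bound

### A.1 Notation and Setup

Put $u=\phi/\sqrt k=(u_1,\dots,u_L)$ and let $f_i(u)$ be the output on $x_i$. Then $\Theta_{ij}(u)=k^{-1}\langle\nabla f_i(u),\nabla f_j(u)\rangle$. We write $|\cdot|$ for Euclidean norms, $\|\cdot\|$ for operator norms, $D$ for derivatives in $u$, and $g[G]$ for the matrix $(g(G_{ij}))$. Set $\eta=N^{-\gamma}$.

Each estimate of a random quantity is asserted outside an event whose probability can be made an arbitrarily small constant by adjusting $c$ and $C$. In particular, Markov's inequality turns a moment bound into such an estimate. Only boundedly many of these events occur, so their total probability can be made at most $\delta$.

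#### A.1.1 The infinite-width limit

**Proposition A.1.** *As the hidden widths tend to infinity, $(f_i)_{i\le N}$ converges in law in $C^2_{\rm loc}(\mathbb R^d)$ to a smooth centered Gaussian field. Its covariance between $(i,u)$ and $(j,u')$ is $C^{(L)}$, where*
$$C^{(1)}=(1+\langle u_1,u_1'\rangle)(\beta^2+qG_{ij}),\qquad C^{(\ell+1)}=(1+\langle u_{\ell+1},u'_{\ell+1}\rangle)\big(\beta^2+\mathbb E\,\sigma(X)\sigma(X')\big).$$
*Here $X,X'$ are the values at these two points of a centered Gaussian field with covariance $C^{(\ell)}$. For each finite $T$, the maximal kernel error on $[0,T]$ converges in law to that of gradient flow on the limit field.*

*Proof.* Each parameter of layer $\ell$ has the form $g_0+\langle g,u_\ell\rangle$, with its own standard Gaussian vector $(g_0,g)$. Given the earlier layers, the pre-activations of layer $\ell+1$ are therefore i.i.d. Gaussian fields. Their covariance is the displayed one, with the expectation replaced by an average over neurons. Induction and the conditional Chebyshev inequality give convergence of the finite-dimensional distributions.

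Every derivative of a pre-activation is also conditionally Gaussian. Locally uniformly in $u$, its conditional variance is at most a constant times one plus an average of squared derivatives of the preceding activations. The chain rule and Jensen's inequality then bound all moments of all derivatives, inductively and uniformly in the widths. Sobolev embedding gives tightness in every $C^j_{\rm loc}$.

Along gradient flow, $|\phi(t)|^2$ is at most $t$ times the initial loss. By Grönwall's inequality, the trajectory and its kernel on $[0,T]$ are thus continuous functions of the field in $C^2_{\rm loc}$. The last claim follows from the continuous mapping theorem. □

From now on $f$ is the limit field. By Gaussian integration by parts, $\mathbb E\sigma(X)\sigma(X')$ is smooth in the covariance of $(X,X')$, up to the boundary of the positive semidefinite cone. Extending it smoothly by Whitney's theorem, we obtain
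$$\mathbb Ef_i(u)f_j(u')=\Psi\big(G_{ij},(\langle u_\ell,u'_\ell\rangle)_\ell,(|u_\ell|^2)_\ell,(|u'_\ell|^2)_\ell\big)\tag{1}$$
for a smooth $\Psi$ independent of $N$ and $k$. In particular, the law of $f$ is invariant under orthogonal maps of each block. With $v_\ell=1+|u_\ell|^2$, the recursion gives
$$\mathbb Ef_i(u)f_j(u)=\Sigma(G_{ij};v),\qquad\mathbb E\Theta_{ij}(u)=K(G_{ij};v)+k^{-1}\sum_\ell|u_\ell|^2\psi_\ell(G_{ij};v),\tag{2}$$
for fixed smooth functions $\psi_\ell$. Indeed, the derivative of $\Psi$ in the $\ell$-th inner product is the usual contribution of layer $\ell$ to the NTK. At $u=0$ we denote these contributions by $K_\ell\succeq0$, so that $K=\sum_\ell K_\ell$ and $K_L=\Sigma$.

#### A.1.2 Comparison of kernel matrices

**Lemma A.2.** *We have $c(I+\mathbf1\mathbf1^\top)\preceq\Sigma\preceq K\preceq C\Sigma$, and $g[G]\preceq C\|g\|_{C^{p+1}}K$ for every $g\in C^{p+1}[-1,1]$. Under (M1), $\partial_{v_\ell}\Sigma\succeq cI-C\mathbf1\mathbf1^\top$.*

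*Proof.* Let $G^{\circ j}\succeq0$ be the entry-wise powers of $G$, with $G^{\circ0}=\mathbf1\mathbf1^\top$. Taylor's formula gives
$$g[G]=\sum_{j=0}^p\frac{g^{(j)}(0)}{j!}G^{\circ j}+\Big(\int_0^1\frac{(1-\rho)^p}{p!}g^{(p+1)}(\rho)\,d\rho\Big)I+E,\tag{3}$$
where $\|E\|\le N\eta^{p+1}\|g\|_{C^{p+1}}\le\eta\|g\|_{C^{p+1}}$. Hence $g[G]\preceq C\|g\|_{C^{p+1}}B$ for $B=I+\sum_{j\le p}G^{\circ j}$. The claim under (M1) also follows from (3).

It remains to prove $\Sigma\succeq cB$. If $X,X'$ have equal variance and positive covariance, then $\mathbb E\sigma^{(j)}(X)\sigma^{(j)}(X')$ is the mean square of a Gaussian smoothing of $\sigma^{(j)}$. This is positive, since a Lipschitz non-affine $\sigma$ is not a polynomial. As $\beta>0$, the chain rule now shows that $\Sigma(\rho;\mathbf1)$ and all its $\rho$-derivatives are positive on $[0,1]$. Apply (3). □

Introduce the normalized quantities
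$$F=f/\sqrt N,\quad r(u)=F(u)-y/\sqrt N,\quad r_0=r(0),\quad\bar K=K/N,\quad\Lambda=k\bar K,\quad\nu=\sqrt{\mathcal R(d)}.$$
Bars on other kernel matrices also mean division by $N$. After rescaling time, training is $\dot u=-DF(u)^\top r(u)$.

We have $\nu^2=\mathbb E\langle r_0,h(\Lambda)r_0\rangle$. By Lemma A.2 and $\operatorname{tr}\bar K\lesssim1$, at least half of the $\mu_j$ have order $1/N$. Therefore
$$h(d/N)\lesssim\operatorname{tr}(\bar Kh(\Lambda))\lesssim\nu^2\lesssim1.\tag{4}$$
Differentiating (1) and using Lemma A.2 gives, for $|u|\le1$, $0\le j\le5$ and unit vectors $a_1,\dots,a_j$,
$$\operatorname{Cov}\big(D^jF(u)[a_1,\dots,a_j]\big)\preceq C\bar K.\tag{5}$$

#### A.1.3 Gaussian estimates

Let $J=DF(0)$ and $R(u)=F(u)-F(0)-Ju$. Let $b_\ell\in\mathbb R^N$ be the average of the pure second partial derivatives of $F$ at $0$ in block $\ell$. Define $H$ by
$$D^2F(0)[a,a']=H[a,a']+\sum_\ell b_\ell\langle a_\ell,a'_\ell\rangle.$$

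**Lemma A.3.** *The three objects $(r_0,b_1,\dots,b_L)$, $J$ and $H$ are independent. The columns of $J$ are independent, with covariance $\bar K_\ell$ in block $\ell$. Moreover, for $0\le j\le2$ and unit $a$,*
$$\operatorname{Cov}(b_\ell)\preceq C\bar K,\qquad\operatorname{Cov}(H)\preceq C\bar K\otimes I,\qquad\operatorname{Cov}\big(D^{j+1}F(0)[a,\dots,a,\cdot]\big)\preceq C\bar K\otimes I.$$

*Proof.* By coordinate reflections, two partial derivatives at $0$ are uncorrelated unless every coordinate occurs in them with the same parity. By permutations within a block, the centered pure second derivatives in that block are uncorrelated with $F(0)$, with every $b_\ell$, and with those of other blocks. Being exchangeable with sum zero, they have covariance $\Gamma\otimes(I-k^{-1}\mathbf1\mathbf1^\top)$, where $2\Gamma$ is the covariance of the difference of two of them. Together with (5), this proves all but the last bound.

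For that bound, choose an orthonormal basis of each block whose first vector spans a line containing $a_\ell$. Reflections decorrelate every column other than these $L$ from all remaining columns. Now apply (5), losing a factor $L$. □

We also use the Hanson–Wright inequality (Vershynin, 2018, Theorem 6.2.1) in polarized form. If $X,X'$ are centered and jointly Gaussian with covariances at most $\Gamma$, then with probability at least $1-4e^{-t}$,
$$|\langle X,X'\rangle-\mathbb E\langle X,X'\rangle|\lesssim\|\Gamma\|_F\sqrt t+\|\Gamma\|\,t.\tag{6}$$
When $\langle X,X'\rangle$ is a quadratic form in a unit vector of $\mathbb R^d$, taking $t=Cd$ and a $\frac14$-net makes the bound uniform in that vector.

For $w\in\mathbb R^N$, define a dual pair of norms and a splitting by
$$\|w\|_\pm=|(I+\Lambda)^{\pm1/2}w|,\qquad w^\flat=(I+\Lambda)^{-1}w,\qquad w^\sharp=w-w^\flat=\Lambda w^\flat.$$
Note that $\|w^\flat\|_+\le|w|$.

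**Lemma A.4.** *The following estimates hold.*

*(a) Uniformly over $|u|\le1$, $1\le j\le4$ and unit directions, $\|D^jF(u)[a_1,\dots,a_j]\|_-\lesssim1$ and $\max_i|D^jf_i(u)[a_1,\dots,a_j]|\lesssim\sqrt k$.*

*(b) For all $s\in\mathbb R^N$, $\|s\|_+\lesssim|J^\top s|+\|s\|_-$.*

*(c) For $w\in\{r_0,b_1,\dots,b_L\}$, $|w|\lesssim1$ and $|\Lambda^{1/2}w^\flat|+|J^\top w^\flat|+\|w^\sharp\|_-\lesssim\nu$.*

*Proof.* (a) Consider the Gaussian process $\langle\alpha,D^jF(u)[a_1,\dots,a_j]\rangle$ with $\|\alpha\|_+\le1$. Then $|\alpha|\le1$ and $|\bar K^{1/2}\alpha|\le k^{-1/2}$. By (5), its increments have standard deviation at most a constant times
$$|\bar K^{1/2}(\alpha-\alpha')|+k^{-1/2}\Big(|u-u'|+\sum_i|a_i-a_i'|\Big).$$
The Sudakov–Fernique inequality bounds its expected supremum by $C(\sqrt{\operatorname{tr}\bar K}+\sqrt{d/k})\lesssim1$. For a single $f_i$, the same argument gives $C\sqrt d$. Gaussian concentration and a union bound over $i$ add $C\sqrt{\log N}\lesssim\sqrt k$.

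(b) The last block of $J^\top$ is $Z\bar\Sigma^{1/2}$, with $Z$ a standard Gaussian $k\times N$ matrix. The matrix deviation inequality (Vershynin, 2018, Theorem 9.1.1) states that $\mathbb E\sup_{x\in U}\big||Zx|-\sqrt k|x|\big|\lesssim\mathbb E\sup_{x\in U}|\langle g,x\rangle|$ for standard Gaussian $g$. Take $U$ to be the image of the unit ball under $\bar\Sigma^{1/2}$. With Lemma A.2, this yields $\|s\|_+\lesssim|J^\top s|+|s|$. Finish using $|s|^2\le\|s\|_+\|s\|_-$.

(c) Each of $|\Lambda^{1/2}w^\flat|^2$, $\|w^\sharp\|_-^2$ and $\mathbb E[|J^\top w^\flat|^2\mid w]$ is at most $\langle w,h(\Lambda)w\rangle$. This has mean $O(\nu^2)$ by (4) and Lemma A.3. Also $\mathbb E|w|^2\lesssim1$. □

Part (a) implies, for $|u|\le1$,
$$\|R(u)\|_-\lesssim|u|^2,\qquad\|DR(u)a\|_-\lesssim|u||a|,\qquad\max_{i,j}\|D^m\Theta_{ij}(u)\|\lesssim1\quad(m\le3).\tag{7}$$

### A.2 Stage I: The Error at Initialization

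**Lemma A.5.** $\max_{i,j}|\Theta_{ij}(0)-K_{ij}|\asymp\sqrt{\log N/d}$.

*Proof.* The upper bound is the JL estimate of [A], and follows from (6) and a union bound.

For the lower bound, use $\Sigma\succeq cI$ to write the last block of $\sqrt NJ$ as $\sqrt c\,Z+Z'$, where $Z$ is standard Gaussian and $Z'$ is independent of $Z$. Condition on everything except rows $2,\dots,N$ of $Z$. The entries $\Theta_{1j}(0)$, $j\ge2$, become independent Gaussians of variance $c|\nabla_{u_L}f_1(0)|^2/k^2\gtrsim1/k$. Whatever their means, each differs from $K_{1j}$ by at least $c'\sqrt{\log N/k}$ with probability at least $N^{-1/2}$. With probability tending to one, at least one of them does. □

### A.3 Stage II: Following a Linear Flow for All Time

In this stage and the next, assume that $\nu$ is below a sufficiently small constant. Let $\chi=1$ if $d\le N$, and $\chi=0$ otherwise. Assume (M1) if $\chi=1$.

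We separate the part of the residual that training will leave unfitted by setting
$$r_*=\chi r_0^\flat,\qquad s(u)=r(u)-r_*.$$
Let $A$ act on block $\ell$ as the scalar $\langle r_*,b_\ell\rangle$, so that $\|A\|\lesssim1$. With $Q^+$ denoting the pseudoinverse, define
$$Q=J^\top J+A,\qquad M=Q^+J^\top.$$

**Lemma A.6 (Curvature).** *If $\chi=1$, then $Q\succeq cI$. If $\chi=0$, then $\|s\|_+\lesssim|J^\top s|$ for all $s$, and the nonzero eigenvalues of $Q$ are at least $c$. In both cases $QM=J^\top$ and, for $w\in\mathbb R^N$ and $|u|\le1$,*
$$|Mw|\lesssim\|w\|_-,\qquad|Mr_0|+\sum_\ell|Mb_\ell|\lesssim\nu,\qquad\|s(u)\|_-\lesssim\nu+|u|.\tag{8}$$

*Proof.* If $\chi=0$, then (4) and Lemma A.2 give $\Lambda\succeq c\nu^{-2}I$. The last term in Lemma A.4(b) can then be absorbed, which proves both claims for this case. Also $\|r_0\|_-\le2\|r_0^\sharp\|_-\lesssim\nu$.

Let $\chi=1$. Put $W_0=(I+\Lambda)^{-1}$ and $W=W_0\,1_{\{\Lambda\le\nu\}}$. By (4), $\|W_0\bar K\|_F^2=k^{-1}\operatorname{tr}(\bar Kh(\Lambda))\lesssim\nu^2/k$. Moreover $\|W\bar K\|\le\nu/k$. By (6), the matrix $J^\top WJ\preceq J^\top J$ is within $O(\nu)$ of its mean, which acts on block $\ell$ as $\operatorname{tr}(W\bar K_\ell)$. Since $0\preceq W_0-W\preceq(1+\nu^{-1})h(\Lambda)$, this trace equals $\operatorname{tr}(W_0\bar K_\ell)+O(\nu)$.

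Differentiating the first identity in (2) twice in block $\ell$ gives
$$\bar K_\ell+\tfrac12\mathbb E\big[F(0)b_\ell^\top+b_\ell F(0)^\top\big]=\partial_{v_\ell}\bar\Sigma.$$
Hence $\mathbb E\langle r_*,b_\ell\rangle=\operatorname{tr}(W_0(\partial_{v_\ell}\bar\Sigma-\bar K_\ell))$. The variance of $\langle r_*,b_\ell\rangle$ is at most $C(\|W_0\bar K\|_F^2+|\bar K^{1/2}W_0y|^2/N)\lesssim\nu^2/k$. Consequently
$$\lambda_{\min}(Q)\ge\min_\ell\operatorname{tr}(W_0\,\partial_{v_\ell}\bar\Sigma)-C\nu\ge c\,\frac{\operatorname{tr}W_0}N-C\,\frac{\mathbf1^\top W_0\mathbf1}N-C\nu.$$
Jensen's inequality and $d\le N$ give $\operatorname{tr}W_0\gtrsim N$. The middle term is $O(1/k)$, because $\Lambda\succeq ck\mathbf1\mathbf1^\top/N$. So $Q\succeq cI$.

In either case, Lemma A.4(a,b) gives $\|M^\top a\|_+\lesssim|(Q-A)Q^+a|+|Q^+a|\lesssim|a|$. By duality, this is the first bound in (8). For the second, write $Mw=Q^+J^\top w^\flat+Mw^\sharp$ and use Lemma A.4(c). The third follows from $\|s(0)\|_-\lesssim\nu$ and Lemma A.4(a). □

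Define the linear flow by
$$x_0=Mr_0,\qquad\bar x(t)=e^{-tQ}x_0,\qquad\bar u(t)=\bar x(t)-x_0.$$
It is independent of $H$, and $|\bar u(t)|\le|x_0|\lesssim\nu$.

**Theorem A.7 (Uniform-in-time linearization).** *We have $\sup_{t\ge0}|u(t)-\bar u(t)|\lesssim\nu^2$. The curve $\bar u$ has length $O(1)$.*

*Proof.* Work up to the first time $T_*$ at which $|u|=|x_0|+\nu$. The claimed bound on $[0,T_*]$ forces $T_*=\infty$.

**Step 1: a change of variables.** The gradient contains the term $J^\top R(u)$, which can be large. We absorb it by setting
$$x=u+M(r_0+R(u)),\qquad e=x-\bar x=u-\bar u+MR(u).$$
Since $|MR(u)|\lesssim\nu^2$, it suffices to show $|e|\lesssim\nu^2$. With $\zeta=DR(u)^\top r_*-Au$, direct substitution gives
$$\dot u=-Qx-DR(u)^\top s-\zeta,\qquad J^\top s=Qx-Au-J^\top r_*.\tag{9}$$

Given $r_*$, the $d\times d$ Gaussian matrix $\langle r_*,H\rangle$ has covariance at most $C(\nu^2/k)I$, by Lemmas A.3 and A.4(c). Its operator norm is therefore $O(\nu)$. As $\|r_*\|_+\lesssim1$, Taylor's formula yields $|\zeta|\lesssim\chi\nu^2$. The second identity in (9), with Lemmas A.4 and A.6, gives $\|s\|_+\lesssim|Qx|+\chi\nu$. Thus
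$$\dot x=-Qx+\xi,\qquad\xi=-DR(u)^\top s-\zeta+M\,DR(u)\dot u,\qquad|\xi|\lesssim\nu(|Qx|+\chi\nu).\tag{10}$$

**Step 2: a first estimate up to time one.** Put $t_1=\min\{1,T_*\}$, $\kappa^2=\log(1+\nu^{-2})$ and
$$\|g\|_*^2=\int_0^{t_1}(t+\nu^2)|g(t)|^2dt.$$
Then $\int_0^{t_1}|g|\le\kappa\|g\|_*$, and $\kappa^2\nu$ is small. If $\dot z=-Qz+g$, the standard Lyapunov function for convex gradient flow satisfies
$$\frac d{dt}\Big[(t+\nu^2)\langle z,Qz\rangle+\tfrac12|z|^2\Big]\le(t+\nu^2)(|g|^2-|Qz|^2)+|z||g|.$$
Since $\sup|z|\le|z(0)|+\kappa\|g\|_*$, integration gives
$$\sup|z|^2+t_1\langle z,Qz\rangle(t_1)+\|Qz\|_*^2\lesssim\nu^2\langle z(0),Qz(0)\rangle+|z(0)|^2+\kappa^2\|g\|_*^2.\tag{11}$$

We have $\langle x_0,Qx_0\rangle=\langle Jx_0,r_0\rangle\lesssim|Jx_0|$ and $|Jx_0|^2\le\langle x_0,Qx_0\rangle+C\nu^2$. Hence $\langle x_0,Qx_0\rangle\lesssim1$. Applying (11) to $\bar x$ gives $\|Q\bar x\|_*\lesssim\nu$, and applying it to $e$ gives $\|Qe\|_*\lesssim\kappa\|\xi\|_*$. By (10), $\|\xi\|_*\lesssim\nu^2+\kappa\nu\|\xi\|_*$, so $\|\xi\|_*\lesssim\nu^2$. On $[0,t_1]$ we conclude that
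$$|u-\bar u|\lesssim\kappa\nu^2,\qquad\int|Qe|\lesssim\kappa^2\nu^2,\qquad\int(|Qx|+|Q\bar x|)\lesssim\kappa\nu.\tag{12}$$
If $t_1=1$, then also $\langle x,Qx\rangle(1)\lesssim\nu^2$.

**Step 3: isolating the leading error.** To remove the factor $\kappa$, we compare $\xi$ on $[0,t_1]$ with the vector $\bar\xi$ defined by
$$\langle\bar\xi,a\rangle=-\langle J\bar x,H[\bar u,a]\rangle-\langle M^\top a,H[\bar u,Q\bar x]\rangle.$$
Lemma A.4 gives $\|H[a,a']\|_-\lesssim|a||a'|$. We use four further estimates.

- By Taylor's formula and (12), $DR(u)a=H[\bar u,a]+\sum_\ell b_\ell\langle u_\ell,a_\ell\rangle+O(\kappa\nu^2|a|)$ in the norm $\|\cdot\|_-$.
- We have $|Mb_\ell|\lesssim\nu$ and $|\langle b_\ell,s\rangle|\le\|b_\ell^\flat\|_+\|s\|_-+\|b_\ell^\sharp\|_-\|s\|_+\lesssim\nu(1+|Qx|)$.
- By (9), $J^\top(s-J\bar x)=Qe+O(\nu)$. Lemma A.4(b) then gives $\|s-J\bar x\|_+\lesssim|Qe|+\nu$.
- By (9), $|\dot u+Q\bar x|\lesssim|Qe|+\nu|Qx|+\nu^2$.

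Substituting these into (10) gives $|\xi-\bar\xi|\lesssim\nu^2+\nu|Qe|+\kappa\nu^2|Qx|$. By (12), its integral is $O(\nu^2)$. Duhamel's formula therefore yields
$$e(t)=Y(t)+O(\nu^2),\qquad Y(t)=\int_0^te^{-(t-t')Q}\bar\xi(t')\,dt'.$$

**Step 4: using the randomness of the Hessian.** Condition on $r_0$, the $b_\ell$ and $J$. Since $J\bar x=M^\top Q\bar x$, we have $\langle\bar\xi,\cdot\rangle=-\mathcal T(\bar u,Q\bar x,\cdot)$, where
$$\mathcal T(a,a',a'')=\langle M^\top a',H[a,a'']\rangle+\langle M^\top a'',H[a,a']\rangle.$$
By (8), $M\bar KM^\top\preceq(C/k)I$. Lemma A.3 then shows that $\mathcal T$ is a centered Gaussian tensor with covariance at most $(C/k)I$. In an eigenbasis of $Q$, with eigenvalues $\lambda_i\ge0$,
$$Y_l(t)=\sum_{i,j}\mathcal T_{ijl}\,x_{0,i}x_{0,j}\int_0^te^{-\lambda_l(t-t')}(1-e^{-\lambda_it'})\,\lambda_je^{-\lambda_jt'}\,dt'.$$
Every integral lies in $[0,1]$. Hence $\operatorname{Cov}Y(t)\preceq C(\nu^4/k)I$, and for each fixed $t$ we have $|Y(t)|\lesssim\nu^2$ with probability at least $1-e^{-d}$.

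Lemma A.4(a) gives $\|Q\|\lesssim k$. It follows that $|\bar\xi|\lesssim k\nu^2$ and that $Y$ is $Ck^2\nu^2$-Lipschitz on $[0,1]$. A union bound over $k^2$ equally spaced times proves $|e|\lesssim\nu^2$ on $[0,t_1]$.

**Step 5: all later times.** For $1\le t\le T_*$, let $V=\langle x,Qx\rangle$. By (10), $\dot V\le-|Qx|^2+C\chi\nu^4$. By Lemma A.6, $|Qx|^2\ge cV$. Starting from $V(1)\lesssim\nu^2$, we obtain
$$V(t)+\int_t^{\min\{t+1,T_*\}}|Qx|^2\lesssim\nu^2(e^{-ct}+\chi).$$
The integral of $|\xi|$ over the same interval is thus $O(\nu^2(e^{-ct/2}+\chi))$. Since $\|e^{-tQ}\|\le e^{-c\chi t}$, Duhamel's formula gives $|e(t)|\lesssim\nu^2$ for both values of $\chi$.

Finally, $\bar u$ has length $O(\kappa\nu)$ on $[0,1]$ by (12). It has length $O(\nu)$ afterwards, because the nonzero eigenvalues of $Q$ are at least $c$. □

### A.4 Stage III: From the Trajectory to the Kernel

**Lemma A.8.** *With $Z_{ij}=\nabla\Theta_{ij}(0)$, we have $\sup_t\max_{i,j}|\langle Z_{ij},\bar u(t)\rangle|\lesssim\sqrt{\log N/d}$.*

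*Proof.* We have $Z_{ij}=k^{-1}(D^2f_i\,\nabla f_j+D^2f_j\,\nabla f_i)$ at $u=0$, and $|\nabla f_i(0)|\lesssim\sqrt k$. The entries of $\sqrt Nb_\ell$ are centered Gaussians of bounded variance. The part of $Z_{ij}$ coming from the $b_\ell$ therefore has norm $O(\sqrt{\log N/k})$, uniformly in $i,j$.

Given $r_0$, the $b_\ell$ and $J$, the remaining part $Z'_{ij}$ is centered Gaussian with covariance at most $(C/k)I$, and $\bar u$ is deterministic. Now
$$\sup_t|\langle Z'_{ij},\bar u(t)\rangle|\le\int_0^\infty|\langle Z'_{ij},\dot{\bar u}\rangle|\,dt.$$
Since $\bar u$ has length $O(1)$, the right side has sub-Gaussian norm $O(k^{-1/2})$. Take a union bound over $i,j$. □

*Proof of the upper bound in Theorem 4.1.* If $\nu$ is not small, the bound is trivial. Otherwise, (7) and Theorem A.7 give
$$\Theta_{ij}(u(t))=\Theta_{ij}(0)+\langle Z_{ij},\bar u(t)\rangle+O(\nu^2),$$
uniformly in $i,j,t$. Apply Lemmas A.5 and A.8. □

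## B The Matching Lower Bound

Sections B.1 and B.2 use neither (M1) nor smallness of $\nu$.

### B.1 Stationary Points Are Far from Initialization

Let $M_1=(J^\top J+I)^{-1}J^\top$ and $x_1=M_1r_0$. The last paragraph of the proof of Lemma A.6, with $A=I$, gives $|M_1w|\lesssim\|w\|_-$ and $|x_1|\lesssim\nu$.

**Lemma B.1.** $|x_1|\gtrsim\nu$.

*Proof.* A nonnegative quadratic polynomial $U$ of a Gaussian vector, with $\mathbb EU>0$, satisfies $\mathbb P(U\le t\,\mathbb EU)\le C\sqrt t$ (Carbery & Wright, 2001). Hence $\langle r_0,h(\Lambda)r_0\rangle\gtrsim\nu^2$.

Put $w=r_0-Jx_1$, so that $J^\top w=x_1$. Put $s_1=w-r_0^\flat=r_0^\sharp-Jx_1$. Lemma A.4 gives $\|s_1\|_+\lesssim\nu$.

Let $\alpha=(I+\Lambda)^{-2}r_0$ and $z=(\Lambda-JJ^\top)\alpha$. As in Lemma A.4(c), each of $\|\Lambda\alpha\|_+$, $|\Lambda^{1/2}\alpha|$ and $|J^\top\alpha|$ is $O(\nu)$. Therefore
$$\nu^2\lesssim\langle\Lambda\alpha,r_0\rangle=\langle\Lambda\alpha,Jx_1\rangle+\langle J^\top\alpha,x_1\rangle+\langle z,w\rangle\le C\nu|x_1|+\langle z,w\rangle.\tag{13}$$

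For $g\sim\mathcal N(0,\Gamma)$, the vector $\langle g,\alpha\rangle g$ has covariance at most $2\langle\alpha,\Gamma\alpha\rangle\Gamma$. Summing over the columns of $J$ shows that, given $r_0$, the vector $z$ is centered with covariance at most $C\nu^2\bar K$.

Fix $a\ge1$, let $\Pi_a=1_{\{\Lambda\le a\}}$, and decompose
$$w=(r_0^\flat+\Pi_ar_0^\sharp)-\Pi_aJx_1+(I-\Pi_a)s_1.$$
Conditional second moments give, with constants independent of $a$,
$$|\langle z,r_0^\flat+\Pi_ar_0^\sharp\rangle|\lesssim a\nu^2/\sqrt k,\qquad\|\Pi_az\|_+\lesssim\sqrt a\,\nu,\qquad\|(I-\Pi_a)z\|_-\lesssim\nu/\sqrt a.$$
So (13) becomes $\nu^2\lesssim\sqrt a\,\nu|x_1|+\nu^2(a/\sqrt k+1/\sqrt a)$. Choose $a$ to be a large constant. Since $k$ is large, the last term can be absorbed. □

**Lemma B.2.** *The loss has no stationary point with $|u|\le c\nu$.*

*Proof.* At such a point, $J^\top r(u)=-DR(u)^\top r(u)$. By (7), $|J^\top r(u)|\lesssim|u|\,\|r(u)\|_+$. Since $\|r(u)\|_-\lesssim1$ and $|u|$ is small, Lemma A.4(b) gives $\|r(u)\|_+\lesssim1$. Thus $|J^\top r(u)|\lesssim|u|$, and
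$$|x_1|\le|(J^\top J+I)^{-1}J^\top r(u)|+|M_1(F(u)-F(0))|\lesssim|u|.$$
This contradicts Lemma B.1 when $c$ is small. □

### B.2 The Kernel Records the Distance Travelled

Let $\Pi=I-\mathbf1\mathbf1^\top/N$ and
$$S(u)=\frac1N\sum_i\Theta_{ii}(u)-\frac1{N^2}\sum_{i,j}\Theta_{ij}(u)=\frac1k\|\Pi\,DF(u)\|_F^2.$$
Then $|S(u)-S(0)|$ is at most four times the larger of the entry-wise kernel errors at $0$ and at $u$.

**Lemma B.3.** *Under (M2), $|\nabla S(0)|\lesssim\eta$, and for all $|u|\le c$,*
$$S(u)-S(0)\ge c|u|^2-|\langle\nabla S(0),u\rangle|.$$

*Proof.* The matrix $K-K(0;\mathbf1)\mathbf1\mathbf1^\top$ has diagonal entries $O(1)$ and other entries $O(\eta)$. As $\eta\ge N^{-1/2}$, this gives $\|\Pi\bar K\Pi\|_F\lesssim\eta$.

For unit $a$, we have $DS(0)a=2k^{-1}\langle\Pi J,D^2F(0)[a,\cdot]\rangle$. By Lemma A.3, the two factors are independent and the second moment is at most $Ck^{-1}\|\Pi\bar K\Pi\|_F^2$. Summing over coordinates proves the first claim.

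Next,
$$D^2S(0)[a,a]=\frac2k\Big(\|\Pi D^2F(0)[a,\cdot]\|_F^2+\langle\Pi J,\Pi D^3F(0)[a,a,\cdot]\rangle\Big).$$
Apply (6) with $\Gamma=Ck^{-1}\Pi\bar K\Pi\otimes I_d$ and $t=Cd$. It shows that $D^2S(0)$ is within $O(\eta)$ of its mean. By (2), the mean acts on block $\ell$ as the scalar
$$2\,\partial_{v_\ell}\big(K(1;v)-K(0;v)\big)\big|_{v=\mathbf1}+O(\eta+1/k).$$
Hence $D^2S(0)\succeq cI$. The third derivative of $S$ is bounded by (7), so Taylor's formula completes the proof. □

### B.3 Proofs of the Lower Bounds

*Proof of Theorem 4.2.* By Lemma B.2, the path crosses the sphere $|u|=c\nu$. We may take $c$ small enough for Lemma B.3 to apply there. At the crossing,
$$S(u)-S(0)\ge c'\nu^2-C\eta\nu\ge\tfrac12c'\nu^2-C'\eta^2.\qquad\square$$

*Proof of the lower bound in Theorem 4.1.* Gradient flow also crosses this sphere, since a bounded trajectory has a stationary limit point. If $\nu$ exceeds the small constant of Section A.3, the preceding display gives $\mathcal E\gtrsim1$, which suffices.

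Otherwise, note that $\nabla S(0)$ is a combination of the $Z_{ij}$ with total absolute weight at most two. Lemmas A.8 and B.3 and Theorem A.7 give
$$|\langle\nabla S(0),u(t)\rangle|\lesssim\sqrt{\log N/d}+\eta\nu^2.$$
At the crossing time, Lemma B.3 therefore yields $\mathcal E\ge c\nu^2-C\sqrt{\log N/d}$. Lemma A.5 gives $\mathcal E\ge c\sqrt{\log N/d}$. A suitable convex combination of these two inequalities proves the claim. □

## C Examples and Consequences

### C.1 Counting and Placing the Failures

*Proof of Corollary 4.3.* The first claim follows from (4) and Theorem 4.1. For the second, the sum over all octaves of the maximum of $h(d\mu/L)$ on that octave is bounded uniformly in $\mu>0$. The corresponding sum for $\mathcal R$ is thus $O(\sum_jw_j)=O(1)$. So $\mathcal R$ exceeds $c\varepsilon$ in at most $C/\varepsilon$ octaves. □

*Proof of Corollary 4.4.* Index the samples by $z\in\{\pm1\}^{\log_2N}$, and let $(e_z)$ be the standard basis of $\mathbb R^N$. With $\rho_0=\sum_j1/d_j\le N^{-1/2}$ and $n_0=m+N$, set
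$$x_z=\sqrt{qn_0}\,\Big(\frac{z_1}{\sqrt{d_1}},\dots,\frac{z_m}{\sqrt{d_m}},\sqrt{1-\rho_0}\,e_z\Big),\qquad y_z=\frac{z_1+\dots+z_m}{\sqrt m}.$$
This dataset is $\frac12$-incoherent. Writing $g=K(\cdot\,;\mathbf1)$, we have
$$K_{zz'}=g\Big(\sum_jz_jz'_j/d_j\Big)+\big(g(1)-g(\rho_0)\big)1_{\{z=z'\}}.$$
The first matrix has rank at most $2^m$. All but $2^m$ eigenvalues of $\bar K$ therefore have order $1/N$.

The vector $(z_j)_z$ is an eigenvector of $\bar K$, with eigenvalue
$$\mathbb E_z\Big[z_j\,g\Big(\sum_lz_l/d_l\Big)\Big]+\frac{g(1)-g(\rho_0)}N.$$
This has order $1/d_j$, because $g'(0)>0$ by the positivity argument in Lemma A.2. Using $\Sigma\asymp K$ and $\mu h(k\mu)\le1/k$, we obtain
$$\frac1m\sum_jh(d/d_j)\lesssim\mathcal R(d)\lesssim\frac1m\sum_jh(d/d_j)+h(d/N)+\frac{2^m}d.$$
For $d\ge\log N$, the last term tends to zero as $N$ grows. Apply Theorem 4.1. □

### C.2 Random Inputs

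*Proof of Corollary 4.5.* With probability tending to one, $\max_{i\ne j}|G_{ij}|\lesssim\sqrt{\log n/n}$, which gives incoherence.

Let $\mathcal G_j$ be the degree-$j$ Gegenbauer polynomial of the sphere, normalized by $\mathcal G_j(1)=1$. The monomial $\rho^j$ is a convex combination of $\mathcal G_0,\dots,\mathcal G_j$, and the weight of $\mathcal G_j$ tends to one. By the proof of Lemma A.2, $K\asymp I+\sum_{j\le p}\mathcal G_j[G]$ in the semidefinite order.

Proposition 3 of Ghorbani et al. (2021) states that $\mathbb E\|\mathcal G_j[G]-I\|\to0$ if $N\le n^je^{-A_n\sqrt{\log n}}$ with $A_n\to\infty$. This covers every fixed $j>\tau$.

For $j<\tau$, the addition formula gives $\mathcal G_j[G]=Y_jY_j^\top/m_j$. Here $Y_j$ holds the sample values of the $m_j\asymp n^j$ orthonormal harmonics of degree $j$. The rows of $Y=(Y_j)_{j<\tau}$ are independent and isotropic, with squared norm $\sum_jm_j=o(N/\log N)$. The matrix Bernstein inequality gives $\|Y^\top Y/N-I\|\to0$ in probability.

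Thus $\bar K$ has $m_j$ eigenvalues of order $n^{-j}$ for each $j<\tau$, and the rest have order $1/N$. Each group has total eigenvalue of order one. Since $\Sigma\asymp K$ and $|y|^2\le N$, each group also has total weight $\sum w_i$ of order one, whatever the labels. □

### C.3 Networks Satisfying (M1) and (M2)

**An explicit network.** For $\sigma=\sin+\cos$ and $L=2$,
$$\Sigma=v_2\big(\beta^2+e^{-v_1q(1-\rho)}\big),\qquad K=\beta^2+e^{-v_1q(1-\rho)}\big(1+v_2(\beta^2+q\rho)\big).$$
For $j\ge1$, the logarithmic derivatives of $\partial_\rho^j\Sigma$ in $v_1$ and $v_2$ at $v=\mathbf1$ are $j-q(1-\rho)$ and $1$. Both are positive when $q<1$, which proves (M1). The two derivatives in (M2) are $qe^{-q}(1+\beta^2)$ and $q+\beta^2(1-e^{-q})$, and both are positive.

**Every depth.** Let $\sigma$ be odd, with no odd-order derivative vanishing at $0$. This includes $\tanh$, $\operatorname{erf}$ and $\sin$. Fix $\beta^2/q$ and let $q\to0$. The layer covariances satisfy
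$$\Sigma^{(1)}=v_1(\beta^2+q\rho),\qquad\Sigma^{(\ell+1)}=v_{\ell+1}\big(\beta^2+\mathbb E\sigma(X)\sigma(X')\big).$$

Call a function *positive to leading order* if it equals $q^a(U(\rho,v)+q\,\psi(\rho,v,q))$ for some integer $a\ge0$, where $\psi$ is smooth and $U$ is a polynomial with nonnegative coefficients and $U(0,\mathbf1)>0$. This class is closed under sums and products. Taylor expansion gives
$$\mathbb E\sigma^{(i)}(X)\sigma^{(i)}(X')=\begin{cases}\sigma^{(i)}(0)^2+O(q),&i\text{ odd},\\ \sigma^{(i+1)}(0)^2\,\Sigma^{(\ell)}+O(q^2),&i\text{ even}.\end{cases}$$
By induction, these expectations and the $\Sigma^{(\ell)}$ belong to the class.

The expectations are also the derivatives of $\mathbb E\sigma(X)\sigma(X')$ in the off-diagonal covariance. Faà di Bruno's formula and induction then show that, for $j\ge1$ and $\ell\ge2$, the function $\partial_\rho^j\Sigma^{(\ell)}$ belongs to the class, with $U$ divisible by $v_1\cdots v_\ell$. For the output layer this implies $\partial_{v_\ell}U(\rho,\mathbf1)\ge U(0,\mathbf1)>0$ for every $\ell$ and $\rho\in[0,1]$. So (M1) holds for small $q$.

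The same expansion in the NTK recursion gives
$$K(1;v)-K(0;v)=q\,\sigma'(0)^{2L-2}\sum_\ell\prod_{j\ne\ell}v_j+O(q^2),$$
with a remainder whose $v$-derivatives are also $O(q^2)$. This proves (M2) for small $q$.

Finally, the sigmoid is $\frac12+\frac12\tanh(z/2)$. At $L=2$, its constant term adds $v_2/4$ to $\Sigma$ and $1/4$ to $K$, which affects neither condition. □
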